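# Chattering and Chaos at Corners of Second-order State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper describes how extremals of a smooth optimal control problem enter an arc on which several second-order state constraints are active. We assume a continuous control, linear independence of the constraints, the strengthened Legendre-Clebsch condition, and strict complementarity on the arc. Angles between constraints are measured in the metric given by the Hamiltonian. If all angles are obtuse, almost every member of a natural local family of extremals has infinitely many junction points, and this chattering persists under perturbations that preserve the order. For two constraints, it consists of alternating boundary arcs whose lengths are asymptotically geometric. At an acute angle between two constraints it does not occur, under one further nondegeneracy condition. For three constraints in a slightly obtuse and nearly symmetric configuration, the order in which the constraints are met is chaotic: a one-parameter family of extremals realizes, after a first symbol, every sequence of a subshift of entropy $\log 2$. For convex problems these extremals are optimal. Both phenomena occur in the linear-quadratic control of a double integrator in a polyhedral cone.

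**Key-words:** Optimal control, second-order state constraints, junction conditions, chattering, self-similarity, symbolic dynamics.

## 1 Introduction

This paper is concerned with the structure of solutions of nonlinear optimal control problems with several state constraints of second order. Such constraints appear whenever a mechanical system is driven by forces and its position is confined to a region with corners. Shooting and continuation methods work with the list of arcs of the solution. One therefore needs to know whether this list is finite, and how it varies with the data.

The shooting approach to stability, developed for higher-order constraints by Malanowski and Maurer [12] and by Bonnans and Hermant [2], assumes finitely many junction points. Hermant [6] proved Lipschitz stability in $L^2$ for a second-order constraint without any hypothesis on the contact set, following the work of Dontchev and Hager [4] on first-order constraints. She also indicated the extension to several constraints [6, Remark 2.1]. For a single second-order constraint, she then showed that strictly complementary boundary arcs are stable, and designed a homotopy method that tracks the structure [7]. These results leave open whether, for several second-order constraints, infinite structures are exceptional or unavoidable.

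Robust accumulation of junctions is known in other settings. Robbins [14] found it for a constraint of third order, see also Dikusar and Milyutin [3]. Wang et al. [15] and Karamzin et al. [8] study it for time-optimal chains of integrators with a higher-order constraint. For problems affine in a bounded control, Fuller's phenomenon [5] is robust by the results of Kupka [11] and Zelikin and Borisov [16]. Zelikin, Lokutsievskii and Hildebrand [17] found chaotic chattering when the control lies in a triangle. Their work is the closest precedent for our third result, but it concerns a discontinuous Hamiltonian system without state constraints.

We show that chattering and chaos occur with regular constraints of order two, a Lipschitz continuous control and strict complementarity. The mechanism is as follows. A trajectory that slides on one face and lands on a second one needs an atom in the second multiplier. If the faces meet at an obtuse angle, this forces a negative atom in the first multiplier, which is not allowed. The trajectory must leave the first face, and the same difficulty returns on a smaller scale. Under assumptions (A0)–(A3) below, and for strictly complementary corner arcs, we obtain three results.

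- At an obtuse corner of $r\ge2$ constraints, chattering is stable. In a $2r$-parameter family of incoming extremals, it occurs outside a closed set of dimension at most $r+1$ (Theorem 4.2).
- For two constraints, the chattering is asymptotically self-similar. It is excluded at nondegenerate acute corners (Theorem 4.3).
- For three constraints, there is an open set of slightly obtuse, nearly symmetric configurations in which the succession of constraints can be prescribed by an arbitrary infinite sequence of binary choices (Theorem 4.4).

Several tools are borrowed. We use the alternative multipliers of [6]. Deducing self-similarity from scaling and uniqueness is the classical argument for Fuller's problem, see [16]. Lemma 3.3 is a compact support property in the spirit of Bernis [1], proved by a doubling argument as in [13]. The final nested interval construction is that of topological horseshoes [9].

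Section 2 contains the assumptions and reduces the optimality conditions to a fourth-order system, which is studied in section 3. The main results are stated in section 4, where the first one is proved. Section 5 solves two linear-quadratic limit problems, used in sections 6 and 7 to prove the other two. Section 8 contains final comments.

## 2 Preliminaries

The problem is

$$
(\mathcal P)\qquad \min \int_0^T \ell(u,y)\,dt+\phi(y(T)),\qquad \dot y=f(u,y),\quad y(0)=y_0,\quad g_i(y(t))\le 0,\ \ i=1,\dots,r,
$$

with vector-valued control and state. The analysis is local in time, and constraints that are inactive at the time considered are dropped. The next two assumptions are always in force.

**(A0)** The data $\ell,\phi,f$ and $g=(g_1,\dots,g_r)$ are of class $C^\infty$.

**(A1)** The function $g^{(1)}:=g_yf$ does not depend on $u$. We set $g^{(2)}:=g^{(1)}_yf$.

**Notation.** Inequalities between vectors or matrices are meant entry by entry. The Dirac mass at $t$ is $\delta_t$, the length of an interval $J$ is $|J|$, and $|\nu|:=\sum_i\nu_i$ for a nonnegative vector measure. Along a trajectory we write $w:=-g(y)$. A *junction point* is a boundary point of one of the contact sets $\{w_i=0\}$.

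### 2.1 Optimality conditions and assumptions

Let $H:=\ell+pf$. An *extremal* on an interval is a feasible trajectory with continuous control, together with a costate $p$ of bounded variation and a measure $\nu\ge0$, such that

$$
-dp=H_y\,dt+\nu^\top g_y,\qquad H_u=0,\qquad \operatorname{supp}\nu_i\subset\{w_i=0\}. \tag{2.1}
$$

It is a *stationary point* if also $p(T)=\phi_y(y(T))$. If $f$ is affine and $\ell,\phi,g_i$ are convex, stationary points are global solutions. At the time under study we always assume the following.

**(A2)** The matrix $g^{(2)}_u$ has rank $r$.

**(A3)** The matrix $H_{uu}$ is positive definite.

Let $\lambda$ be a second primitive of $\nu$, so that its components are convex. Set

$$
\pi:=p+\dot\lambda^\top g_y-\lambda^\top g^{(1)}_y,\qquad \tilde H:=\ell+\pi f+\lambda^\top g^{(2)} .
$$

By direct differentiation, the two equations in (2.1) are equivalent to $-\dot\pi=\tilde H_y$ and $\tilde H_u=0$. Moreover $\tilde H_{uu}=H_{uu}$. Put $\xi:=(y,\pi)$. By (A3) and the implicit function theorem, $u$ is locally a smooth function of $(\xi,\lambda)$. Hence

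$$
\dot\xi=X(\xi,\lambda),\qquad \ddot w=G(\xi,\lambda),\qquad A:=G_\lambda=g^{(2)}_uH_{uu}^{-1}(g^{(2)}_u)^\top, \tag{2.2}
$$

with $X,G$ smooth and $A$ symmetric positive definite. Differentiating $\ddot w$ twice gives the *reduced system*

$$
w^{(4)}=A\,(\nu-b\,dt),\qquad w\ge0,\quad \nu\ge0,\quad \operatorname{supp}\nu_i\subset\{w_i=0\}, \tag{2.3}
$$

where $b$ is a smooth function of $(\xi,\lambda,\dot\lambda)$. As functions of time, $A$ is continuous, while $b$ has one-sided limits and is continuous wherever $\nu$ has no atom.

### 2.2 Corner arcs

A *corner arc* is an interval of positive length on which the whole vector $w$ vanishes. In its interior $\nu=b\,dt$, so strict complementarity means $b>0$.

**Definition 2.1.** An interior time $\tau$ is an *entry point* if $w$ vanishes on a right neighborhood of $\tau$, but on no left neighborhood. It is *strict* if $b(\tau+)>0$. It is *direct* if $w>0$ on some interval $(\tau-\delta,\tau)$, and *chattering* if junction points accumulate at $\tau$.

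The numbers

$$
c_{ij}:=\frac{A_{ij}}{\sqrt{A_{ii}A_{jj}}},\qquad \beta_i:=\sqrt{A_{ii}}\;b_i \tag{2.4}
$$

do not change when the constraints are multiplied by positive constants. Multiplying the cost by a positive constant changes all $\beta_i$ by a common factor. The *angle* between constraints $i$ and $j$ is $\arccos(-c_{ij})$. For $\ddot y=u$ with control cost $|u|^2/2$, it is the interior dihedral angle between the two faces. The corner is *obtuse* if $A>0$.

## 3 The reduced system

In this section $(w,\nu)$ is any solution of (2.3) on an open interval, with $w'''$ locally of bounded variation, $A$ continuous and symmetric positive definite, and $b$ locally bounded. We set $M:=A^{-1}$ and $\gamma:=Ab$. *Rescaling by $h>0$ at $t_0$* replaces $w$ by $h^{-4}w(t_0+h\,\cdot)$. It divides lengths and masses of $\nu$ by $h$, and preserves (2.3) and the values of $A$ and $b$.

At a zero of $w_i$ we have $\dot w_i=0$ and $\ddot w_i\ge0$. A *gap* of $w_i$ is a bounded interval $J=(t_1,t_2)$ between two zeros, on which $w_i>0$. Integration by parts gives

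$$
\int_J(t-t_1)(t_2-t)\,dw_i'''=|J|\,\big(\ddot w_i(t_1)+\ddot w_i(t_2)\big)\ge0 . \tag{3.1}
$$

Thus $w_i^{(4)}$ is never a nonzero nonpositive measure on a gap. If $\tau$ is an entry point, Taylor's formula reads

$$
w(t)=\frac16\int_{(t,\tau]}(s-t)^3\,\big(A\,d\nu-\gamma\,ds\big),\qquad t<\tau. \tag{3.2}
$$

If $A$ and $b$ are constant, complementarity gives

$$
\int_{t_1}^{t_2}(\ddot w\cdot M\ddot w+b\cdot w)\,dt=\big[\dot w\cdot M\ddot w-w\cdot Mw'''\big]_{t_1}^{t_2}. \tag{3.3}
$$

**Lemma 3.1.** *Let $\tau$ be an entry point.*

*(i) If $\nu(\{\tau\})=0$, and $b$ is continuous and positive at $\tau$, then $\tau$ is chattering.*

*(ii) If $\nu(\{\tau\})\ne0$ and $A(\tau)>0$, then $\tau$ is direct. Moreover, $w>0$ on every interval $(t_1,\tau)$ on which $\gamma>0$.*

*Proof.* (i) Otherwise, on some $(\tau-\delta,\tau)$, the components in a nonempty set $P$ are positive and the others vanish. The rows $P$ of $Mw^{(4)}+b\,dt=\nu$ give $M_{PP}w_P^{(4)}=-b_P$. Since $w'''(\tau-)=0$,

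$$
w_P(t)=-\big(M_{PP}^{-1}b_P(\tau)+o(1)\big)(\tau-t)^4/24 .
$$

Then $b_P(\tau)\cdot w_P(t)<0$ near $\tau$, a contradiction.

(ii) We have $A(\tau)\nu(\{\tau\})>0$, so (3.2) shows that $\tau$ is direct. Suppose that some component vanishes in $(t_1,\tau)$, and let $t_2$ be the last such time. Then $(t_2,\tau)$ is a gap of some $w_i$, on which $w_i^{(4)}=-\gamma_i<0$. This contradicts (3.1). □

**Lemma 3.2.** *Let $(w^n,\nu^n)$ be solutions on intervals that exhaust an open interval. Assume that $w^n$ is locally bounded, uniformly in $n$, and that the coefficients converge locally uniformly to constants $\bar A,\bar b$, with $\bar A$ positive definite. Then a subsequence converges, in $C^2_{\rm loc}$ for $w^n$ and locally weakly-\* for $\nu^n$, to a solution with coefficients $\bar A,\bar b$.*

*Proof.* On a compact set and for large $n$, the components of $\bar A^{-1}A^n\nu^n$ sum to at least $|\nu^n|/2$. Testing (2.3) with a smooth nonnegative cutoff therefore bounds $\nu^n$ locally. So the fourth derivatives of $w^n$ are locally bounded as measures, and $w^n$ is bounded in $W^{3,\infty}_{\rm loc}$. We extract a convergent subsequence. The equation and the relations $w_i^n\nu_i^n=0$ pass to the limit. □

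**Lemma 3.3.** *Let $\bar A$ be positive definite and $\bar b>0$. There exists $\theta>0$ with the following property. If a solution satisfies $|A-\bar A|+|b-\bar b|\le\theta$ and $|w|\le\theta h^4$ on $(t-h,t+h)$, then $w(t)=0$.*

*Proof.* We may take $t=0$ and $h=1$. Suppose that there are counterexamples $w^n$ with $\theta_n\to0$. Set $\varrho_n:=|w^n|^{1/4}$ and $R_n:=\theta_n^{-1/8}$. Starting from $0$, move from the current point $t$ to a point within distance $R_n\varrho_n(t)$ at which $\varrho_n$ is more than twice as large, as long as this is possible. The process stops because $\varrho_n\le\theta_n^{1/4}$, and the total displacement is at most $2\theta_n^{1/8}$.

Rescale at the final point by the value of $\varrho_n$ there. The new solution satisfies $|w(0)|=1$ and $|w|\le16$ on $(-R_n,R_n)$. Lemma 3.2 gives a nonzero bounded solution on $\mathbb R$ with constant coefficients. By the proof of that lemma, its first three derivatives are bounded. Then (3.3) shows that $w$ is integrable, so $w$ and $\dot w$ tend to zero at $\pm\infty$. A second use of (3.3) gives $w\equiv0$, a contradiction. □

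## 4 Entry into a corner for the nonlinear problem

We first describe the extremals that run into a given corner arc. They are indexed by the initial values of $w$ and $\dot w$, which are coordinates transverse to the set $\{g=g^{(1)}=0\}$. The next proposition is proved in subsection 4.1.

**Proposition 4.1.** *Let $t_*$ be an interior point of a corner arc of an extremal, with (A2)–(A3) and $b(t_*)>0$. Let $K\subset(0,\infty)^r\times\mathbb R^r$ be compact. There exist $N,C_0>0$ such that, for all small $\rho>0$, there is a family of extremals, indexed by $\omega=(\omega^0,\omega^1)\in K$ and starting at $t_\rho:=t_*-N\rho$, with the following properties.*

*(i) $w(t_\rho)=\rho^4\omega^0$ and $\dot w(t_\rho)=\rho^3\omega^1$.*

*(ii) The first zero $\tau(\omega)$ of the vector $w$ is a strict entry point in $(t_\rho,t_*)$. After $\tau(\omega)$ the extremal coincides with the given one.*

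*(iii) The time $\tau$, the functions $(u,\xi,\lambda)$ in the uniform norm, and $\nu$ in the weak-\* topology depend continuously on $\omega$.*

*(iv) As $\rho\to0$, $(A,b)\to(A(t_*),b(t_*))$ uniformly on $[t_\rho,t_*]\times K$. After rescaling by $\rho$ at $t_\rho$, we have $\int_0^N(|\ddot w|^2+|w|)\,dt\le C_0$.*

*The constant $C_0$ depends only on $K$ and on upper bounds for $|A|$, $|A^{-1}|$, $b_i$ and $1/b_i$ at $t_*$.*

If the given extremal is a stationary point, each member of the family is a stationary point on $[t_\rho,T]$ for its own initial state.

**Theorem 4.2.** *Let $r\ge2$, and assume (A2)–(A3).*

*(i) A strict entry point $\tau$ with $A(\tau)>0$ is direct if $\nu(\{\tau\})\ne0$, and chattering otherwise.*

*(ii) Suppose that it is chattering. Consider problems satisfying (A0)–(A1) whose data converge to those of $(\mathcal P)$ in $C^\infty_{\rm loc}$, and extremals of these problems such that $(u_n,\xi_n,\lambda_n)\to(u,\xi,\lambda)$ uniformly near $\tau$. For large $n$, they have strict chattering entry points $\tau_n\to\tau$.*

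*(iii) In Proposition 4.1, let $A(t_*)>0$ and let $\rho$ be small. Then $\tau(\omega)$ is chattering for all $\omega\in K$ outside a closed set of Hausdorff dimension at most $r+1$. In particular, the exceptional set has measure zero in $\mathbb R^{2r}$.*

The convergence required in (ii) is of the kind obtained in [6, Theorem 4.3]. For two constraints the structure can be determined (the proof is in section 6).

**Theorem 4.3.** *Let $r=2$, and let $\tau$ be a strict entry point at which (A2)–(A3) hold.*

*(i) If $A_{12}(\tau)<0$, then $\nu(\{\tau\})\neq0$. If in addition both components of $(Ab)(\tau-)$ are nonzero, then $\tau$ is not chattering.*

*(ii) If $A_{12}(\tau)>0$ and $\tau$ is not direct, there are times $t_n^{\rm en}<t_n^{\rm ex}<t_{n+1}^{\rm en}$ increasing to $\tau$ with the following properties. Exactly one constraint is active on $[t_n^{\rm en},t_n^{\rm ex}]$, the two constraints alternate, and neither is active between these arcs. Moreover*

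$$
\lim_{n\to\infty}\frac{\tau-t_{n+2}^{\rm en}}{\tau-t_n^{\rm en}}=\lim_{n\to\infty}\frac{t_{n+2}^{\rm ex}-t_{n+2}^{\rm en}}{t_n^{\rm ex}-t_n^{\rm en}}=\kappa\in(0,1),
$$

*where $\kappa$ depends only on the values of $c_{12}$ and $\beta_1/\beta_2$ at $\tau$.*

For three constraints we divide a trajectory into *rounds*. Let $t_0$ be its initial time. Given $t_n$, let $t_{n+1}$ be the first time such that each constraint has been active somewhere in $[t_n,t_{n+1}]$. If a single constraint is the last to become active, denote its index by $\sigma_{n+1}$. The sequence $(\sigma_n)_{n\ge1}$ is the *itinerary*. Since constraint $\sigma_n$ is active at $t_n$, we always have $\sigma_{n+1}\ne\sigma_n$. The next theorem, proved in section 7, says that there is no other restriction on the transitions.

**Theorem 4.4.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $r=3$ and let $t_*$ be as in Proposition 4.1. Assume that for some $\varepsilon\in(0,\varepsilon_0)$ and $\beta>0$, the invariants (2.4) at $t_*$ satisfy*

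$$
|c_{ij}/\varepsilon-1|<\varepsilon_0\quad(i\ne j),\qquad |\beta_i/\beta-1|<\varepsilon_0 . \tag{4.1}
$$

*Then there is a segment $K\subset(0,\infty)^3\times\{0\}$ such that, for all small $\rho$, every sequence in $\{1,2,3\}$ with $\sigma_1\neq3$ and $\sigma_{n+1}\ne\sigma_n$ is the itinerary of a member of the family of Proposition 4.1. The times $t_n$ of this member increase to its entry point.*

Condition (4.1) is open, and requires no exact symmetry of the problem.

**Corollary 4.5.** *Let $n_1,\dots,n_r$ be independent unit vectors in $\mathbb R^r$, $r\ge2$, with $n_i\cdot n_j>0$. Let $y_d=-\sum_i\beta_in_i$ with $\beta_i>0$. Consider*

$$
\min\ \frac12\int_0^T\big(|u|^2+|y-y_d|^2\big)\,dt,\qquad \ddot y=u,\qquad n_i\cdot y\ge0 .
$$

*For a nonempty open set of initial states, the unique solution has infinitely many junction points. If $r=3$ and (4.1) holds with $c_{ij}=n_i\cdot n_j$, every itinerary of Theorem 4.4 is realized by a solution starting at rest from a point of one fixed segment.*

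*Proof.* Resting at $y=0$ is a stationary point, with $A_{ij}=n_i\cdot n_j$ and $b_i=\beta_i$. Apply Theorems 4.2(iii) and 4.4 to it. Translate the extremals so that they start at time $0$, and prolong them by rest at the vertex. They are stationary points, hence the unique solutions by strict convexity. □

### 4.1 The family of incoming extremals (proof of Proposition 4.1)

Bars refer to the given extremal. Set $J:=[t_\rho,t_*]$. The number $N$ is chosen in Step 3, and $\rho$ is then taken small.

*Step 1: A variational inequality.* By (2.2), the relation $\chi=G(\xi,\lambda)$ can be solved as $\lambda=\Lambda(\xi,\chi)$ near $(\bar\xi(t_*),0)$, with $\Lambda_\chi=M$. Put $\hat X(\xi,\chi):=X(\xi,\Lambda(\xi,\chi))$. Cut off $\hat X$ and the nonlinear part of $\Lambda$ outside a small neighborhood of that point. Both maps become globally Lipschitz continuous, and $\Lambda$ becomes strongly monotone in $\chi$.

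For $\chi\in L^2(J)$, solve $\dot\xi=\hat X(\xi,\chi)$ with $\xi(t_*)=\bar\xi(t_*)$, and set $\Lambda[\chi]:=\Lambda(\xi,\chi)$. Then $\Lambda[0]=\bar\lambda$. By Gronwall's lemma, $\chi\mapsto\xi$ has Lipschitz constant $O(|J|)$ in $L^2$. So, for small $|J|$, the operator $\Lambda[\cdot]$ is Lipschitz continuous and strongly monotone on $L^2(J)$, with constants controlled by $|A(t_*)|$ and $|M(t_*)|$. The same holds on each subinterval $[t,t_*]$.

Let $\mathcal C$ be the set of nonnegative $w\in H^2(J;\mathbb R^r)$ satisfying (i) and $w(t_*)=\dot w(t_*)=0$. A variational inequality with a Lipschitz continuous, strongly monotone operator on a nonempty closed convex subset of a Hilbert space has exactly one solution [10]. Hence there is a unique $w\in\mathcal C$ such that $\lambda:=\Lambda[\ddot w]$ satisfies

$$
\int_J\lambda\cdot(\ddot v-\ddot w)\,dt\ge0\qquad\text{for all }v\in\mathcal C. \tag{4.2}
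$$

It follows that $\nu:=\ddot\lambda$ is a nonnegative measure in the interior of $J$, with $\operatorname{supp}\nu_i\subset\{w_i=0\}$.

*Step 2: Estimates.* Since $\ddot{\bar\lambda}=\bar b$, (4.2) gives

$$
c\|\ddot w\|_2^2+\int_J\bar b\cdot w\,dt\le C\|\ddot w\|_2\|\ddot v\|_2+\int_J\bar b\cdot v\,dt .
$$

Rescale $J$ to $[0,N]$, and choose $v$ supported in $[0,1]$ and bounded in $H^2$ uniformly on $K$. This gives the integral bound in (iv), with $C_0$ independent of $N$ and $\rho$. In particular, $w>0$ on a fixed neighborhood of $0$.

In rescaled time, $\rho^{-2}(\lambda-\bar\lambda)$ is bounded in $L^2(0,N)$. Its second derivative is at least $-\bar b$, with equality near $0$. It is therefore bounded, together with its first derivative, on $[0,N-1]$. On the corresponding part of $J$, the functions $\xi-\bar\xi$, $\lambda-\bar\lambda$ and $\dot\lambda-\dot{\bar\lambda}$ tend uniformly to zero with $\rho$. So does $\ddot w$, by the strong monotonicity of $\Lambda$. The cutoff is thus inactive there, and (2.2)–(2.3) hold with coefficients tending to $A(t_*),b(t_*)$.

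*Step 3: Entry.* Let $\theta$ be the constant of Lemma 3.3 for $A(t_*),b(t_*)$. If $N$ is large in terms of $C_0$ and $\theta$, the integral bound gives an interval of length $2$ in $[0,N-1]$ on which $|w|\le\theta$. Hence $w$ has a zero. Let $\tau$ be the first one.

Taking $v=w\mathbf 1_{t<\tau}$ in (4.2), we obtain, in the original variables,

$$
0\ge\int_\tau^{t_*}\lambda\cdot\ddot w\,dt\ge \int_\tau^{t_*}\big(c|\ddot w|^2+\bar b\cdot w\big)\,dt .
$$

So $w=0$ and $(\xi,\lambda)=(\bar\xi,\bar\lambda)$ on $[\tau,t_*]$. The functions $w$ and $-g(y)$ have the same second derivative and the same terminal data, so they are equal on $J$. We have constructed an extremal satisfying (i), (ii) and (iv).

*Step 4: Continuity.* Let $\omega_n\to\omega$. The functions $(\xi_n,\lambda_n)$ are bounded and uniformly Lipschitz continuous, and the measures $\nu_n$ are bounded. Every limit point satisfies the complementarity conditions, hence (4.2). By uniqueness the whole sequence converges. Clearly $\liminf\tau(\omega_n)\ge\tau(\omega)$. For $t\in(\tau(\omega),t_*)$, Lemma 3.3 gives $w_n(t)=0$ for large $n$. Thus $\tau(\omega_n)\to\tau(\omega)$. □

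### 4.2 Obtuse corners (proof of Theorem 4.2)

Part (i) follows from Lemma 3.1, since $b$ is continuous where $\nu$ has no atom.

(ii) The components of $\lambda_n$ are convex and converge uniformly, and $\dot\lambda$ is continuous at $\tau$. So we can choose $\delta>0$ such that, for large $n$, the coefficients $A_n,b_n$ are as close as we wish to $A(\tau),b(\tau)$ on $(\tau-\delta,\tau+\delta)$. We arrange that they are positive, that Lemma 3.3 applies, and that $w=0$ on $[\tau,\tau+\delta]$.

By that lemma, $w_n$ vanishes on any given compact subset of $(\tau,\tau+\delta)$ for large $n$. Since $w$ vanishes on no left neighborhood of $\tau$, the left endpoints $\tau_n$ of these corner arcs tend to $\tau$. They are strict entry points.

By (3.2), $\nu$ has positive mass in $(\tau-\delta,\tau)$. Hence, for some $\delta'>0$ and large $n$, the measure $\nu_n$ has mass in $(\tau-\delta,\tau-\delta')$, and a component of $w_n$ vanishes there. Lemma 3.1(ii) excludes an atom at $\tau_n$, so $\tau_n$ is chattering.

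(iii) The exceptional set is closed by (ii). For small $\rho$, we have $A>0$ and $b>0$ on $[t_\rho,t_*]$. If $\omega$ is exceptional, Lemma 3.1 gives $w>0$ on $[t_\rho,\tau)$. On this interval

$$
\lambda(t)=\bar\lambda(\tau)+\big(\dot{\bar\lambda}(\tau)-\nu(\{\tau\})\big)(t-\tau),\qquad \dot\xi=X(\xi,\lambda),\qquad \xi(\tau)=\bar\xi(\tau).
$$

The given extremal is smooth on its corner arc, where $\dot{\bar\xi}=\hat X(\bar\xi,0)$. Therefore $\omega$ lies in the image of a smooth map of $(\tau,\nu(\{\tau\}))$, defined on an open subset of $\mathbb R^{r+1}$. □

## 5 Analysis of linear-quadratic problems

With constant coefficients, (2.3) is the optimality system for minimizing $\int(\frac12\ddot w\cdot M\ddot w+b\cdot w)\,dt$ subject to $w\ge0$. We shall also allow a given finite measure $F$ as a load.

**Lemma 5.1.** *Let $M$ and $b$ be constant. Let $w,\tilde w\in W^{3,\infty}(t_0,\infty)$ vanish for large $t$ and solve $Mw^{(4)}=\nu+F-b\,dt$, with multipliers $\nu,\tilde\nu$ and the sign and support conditions of (2.3). If their values and first derivatives agree at $t_0$, then $w=\tilde w$.*

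*Proof.* The difference $\zeta$ satisfies $\int\ddot\zeta\cdot M\ddot\zeta\,dt=\int\zeta\cdot d(\nu-\tilde\nu)\le0$. □

### 5.1 Two constraints

**Proposition 5.2.** *Let $r=2$, and let $A>0$ and $b>0$ be constant. Let $W$ solve (2.3) on $\mathbb R$, vanish on $[0,\infty)$, and have an entry point at $0$. Then its contact sets in $(-\infty,0)$ consist of a doubly infinite sequence of disjoint compact arcs of positive length, which alternate between the two constraints. There is $\kappa\in(0,1)$ such that $W(\kappa t)=\kappa^4W(t)$, and multiplication by $\kappa$ sends each arc to the next arc of the same constraint. Any two such solutions differ by a rescaling at $0$.*

*Proof. Step 1: Alternation.* By (3.3), the zero sets $Z_1,Z_2$ of $W_1,W_2$ in $(-\infty,0)$ are disjoint. Call a component of $(-\infty,0)\setminus(Z_1\cup Z_2)$ a *flight*. On a flight $W^{(4)}=-\gamma<0$, so flights are bounded. By (3.1), no component of $W$ vanishes at both ends of a flight. Each flight therefore joins $Z_1$ and $Z_2$, and flights are locally finite in $(-\infty,0)$.

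The remaining set consists of intervals, possibly points, each contained in one $Z_i$. In the interior of such an interval the other component satisfies $M_{jj}W_j^{(4)}=-b_j$, so the interval is bounded. By Lemma 3.1 it cannot extend to $0$. We thus have a doubly infinite alternating sequence of contact intervals.

*Step 2: Velocities at the ends of a flight.* The function

$$
E:=\dot W\cdot MW'''-\tfrac12\ddot W\cdot M\ddot W+b\cdot W
$$

satisfies $dE=\dot W\cdot d\nu=0$. Hence $E\equiv0$. Rescale a flight to $(0,1)$, and suppose that it goes from $Z_1$ to $Z_2$. Write

$$
W(t)=\sum_{m=0}^4\binom4m t^m(1-t)^{4-m}B_m .
$$

The conditions at the endpoints give

$$
B_0=(0,P'),\quad B_1=(0,Q'),\quad B_2=(S,S'),\quad B_3=(Q,0),\quad B_4=(P,0),
$$

with $P,P'>0$ and $S,S'\ge0$. The inequality $W^{(4)}<0$ reads $P-4Q+6S<0$ and $P'-4Q'+6S'<0$. Thus

$$
4Q>P,\qquad 4Q'>P'. \tag{5.1}
$$

Substituting $b=-MW^{(4)}$ in $E$ and expanding at $t=0$, we find

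$$
0=-E/24=B_0\cdot MB_4-4B_1\cdot MB_3+3B_2\cdot MB_2=M_{12}(PP'-4QQ')+3B_2\cdot MB_2 .
$$

Since $M_{12}<0$, this gives $PP'\ge4QQ'$. With (5.1) we obtain $P>Q$ and $P'>Q'$, that is, $\dot W_1(1)>0$ and $\dot W_2(0)<0$.

Consequently, on every contact interval the positive component has positive derivative at the left end and negative derivative at the right end. The interval has positive length and contains a *rest point*, at which $\dot W=0$.

*Step 3: Self-similarity.* Let $t_1\in Z_1$ be a rest point of $W$. Let $\tilde t_1<0$ be a rest point, on the first constraint, of a second solution $\tilde W$. Set $h:=(\tilde W_2(\tilde t_1)/W_2(t_1))^{1/4}$. By Lemma 5.1, $\tilde W(\tilde t_1+hs)=h^4W(t_1+s)$ for $s\ge0$. The entry points must correspond, so $\tilde t_1=ht_1$ and

$$
\tilde W(ht)=h^4W(t),\qquad t\ge t_1. \tag{5.2}
$$

Take first $\tilde W=W$, with $\tilde t_1$ on the next arc of $Z_1$. Then $h<1$, and multiplication by $h$ sends every later arc to the next arc of the same constraint. So $h=:\kappa$ does not depend on $t_1$. Letting $t_1\to-\infty$ proves self-similarity. For general $\tilde W$, (5.2) shows that both solutions have the same $\kappa$, and (5.2) then extends to all $t$. □

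### 5.2 One constraint with point loads

For three weakly coupled constraints, an atom of one multiplier acts on the other components as a point load. A single unit load at $d$ gives the equation $z^{(4)}=\nu+\delta_d-dt$, which is solved by

$$
z(t)=\frac{s^3(1-s)}{24},\qquad s=\big(\tfrac34-|t-d|\big)_+ . \tag{5.3}
$$

Here $\nu$ is Lebesgue measure outside the support, plus atoms of mass $1/4$ at $d\pm3/4$. With two loads the system is

$$
z^{(4)}=\nu+q\delta_0+\delta_d-dt,\qquad z\ge0,\quad\nu\ge0,\quad\operatorname{supp}\nu\subset\{z=0\}. \tag{5.4}
$$

The next lemma shows that, as $d$ varies, the right end of the support crosses that of (5.3). This crossing is the source of the chaos.

**Lemma 5.3.** *There exist $\eta\in(0,1/100]$ and continuous functions $d>3/4$ and $\alpha\in(0.24,0.28)$ on*

$$
\mathcal R:=[4/5,5/4]\times[3/4-\eta,3/4+\eta]
$$

*with the following property. For $(q,L)\in\mathcal R$ and $d=d(q,L)$, system (5.4) has a compactly supported solution that is positive on $[0,d+L)$, vanishes afterwards, and satisfies $\nu(\{d+L\})=\alpha(q,L)$. The function $d(q,\cdot)$ is strictly monotone, in a direction independent of $q$.*

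*Proof. Step 1: Candidates.* The function $\psi(x):=x(1-x)(1-2x)$ is positive and decreasing on $(2/9,1/2)$. For $(x,v)\in(2/9,1/2)^2$ set

$$
q:=\frac{\psi(v)}{\psi(x)},\qquad R:=6\big[qx(1-x)+v(1-v)\big],\qquad L:=vR,\qquad d:=(1-x-v)R .
$$

On $[-xR,d+L]$, which has length $R$, let $z$ solve $z^{(4)}=q\delta_0+\delta_d-dt$ with double zeros at both ends. By the definitions of $q$ and $R$, the measure $z^{(4)}$ annihilates all cubics that vanish at both ends. Integration by parts shows that $\ddot z$ also vanishes at both ends. In the variable $s=d+L-t$,

$$
z=\frac{\alpha s^3}6-\frac{s^4}{24}+\frac{(s-L)_+^3}6+\frac{q(s-L-d)_+^3}6,\qquad \alpha=\frac R2-qx-(1-v).
$$

Let $\Sigma$ be the set of $(x,v)$ for which $z$ is positive in the interior, $z'''\neq0$ at both ends, $d>3/4$ and $0.24<\alpha<0.28$. This set is open. For $(x,v)\in\Sigma$, the extension of $z$ by zero solves (5.4).

For fixed $q$, the number $x$ increases with $v$, and hence so does $L$. Thus $(x,v)\mapsto(q,L)$ is injective. By invariance of domain it is a homeomorphism onto an open set. We next show that the image of $\Sigma$ contains $[4/5,5/4]\times\{3/4\}$.

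*Step 2: The curve $L=3/4$.* For $c\in[1/2,2/3]$ put

$$
P=1+c-c^2,\quad Q=1+c+c^2-c^3,\quad S=1+2c-c^2,\qquad v=\frac c2,\quad x=\frac{(1-c)S}{2P}.
$$

Then $1-x=Q/(2P)$ and $1-2x=c^2(2-c)/P\in(0,1/2)$, so $(x,v)$ lies in the square. With $D:=d+L$, substitution gives

$$
q=\frac{P^3}{cSQ},\qquad R=\frac3{2c},\qquad L=\frac34,\qquad 4\alpha-1=\frac{(1-c)^4}{cQ},
$$

$$
D=\frac{3Q}{4cP},\qquad 1-\frac3{2D}=\frac{(1-c)^2(1+c)}{Q}.
$$

Hence $d>3/4$ and $0<4\alpha-1\le1/12$. The values of $q$ at $c=1/2$ and $c=2/3$ are $125/91>5/4$ and $1331/1666<4/5$. So $q$ takes every value in $[4/5,5/4]$.

It remains to check positivity. We have

$$
24z-(4\alpha-1)s^3=\begin{cases}s^3(1-s),&0\le s\le3/4,\\ (3/2-s)^3(s-1/2),&3/4\le s\le D.\end{cases}
$$

Thus $z>0$ for $0<s\le3/2$. For $3/2<s\le D$, using $P\ge1$ and $Q\ge1+c$,

$$
\frac{(s-3/2)^3(s-1/2)}{s^3}\le\Big(1-\frac3{2D}\Big)^3D=(4\alpha-1)\,\frac{3(1-c^2)^2(1+c)}{4PQ}<4\alpha-1 ,
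$$

so $z>0$ there as well. On $[-xR,0]$ we have $24z=(t+xR)^3(C-t)$ for some constant $C$, and $z(0)>0$ gives $C>0$. The curve therefore lies in $\Sigma$.

*Step 3: Conclusion.* By compactness, the image of $\Sigma$ contains $\mathcal R$ for small $\eta$. This defines $d$ and $\alpha$ on $\mathcal R$. By Lemma 5.1, $(q,d)$ determines $z$ and hence $L$. So $d(q,\cdot)$ is injective, and therefore strictly monotone. Its direction is independent of $q$ by continuity. □

## 6 Proof of Theorem 4.3

(i) Suppose that $\nu(\{\tau\})=0$. Since $b\cdot Ab>0$, we may assume $\gamma_1>0$ near $\tau$. Where $w_1>0$, the measure $w_1^{(4)}=A_{12}\nu_2-\gamma_1dt$ is negative. By (3.1), $w_1$ is either positive or identically zero on some $(\tau-\delta,\tau)$, and (3.2) excludes the first case. Then $M_{22}w_2^{(4)}=-b_2<0$ where $w_2>0$, so $w_2$ has no gap near $\tau$ either. This contradicts Lemma 3.1(i).

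So $A(\tau)\nu(\{\tau\})$ is nonzero, and it is nonnegative by (3.2). Say that its first component is positive. Then $w_1>0$ just before $\tau$, and there $w_2^{(4)}=A_{22}\nu_2-\gamma_2\,dt$. If $\gamma_2(\tau-)>0$, then $w_2$ has no gap near $\tau$. If $\gamma_2(\tau-)<0$, then $w_2>0$ just before $\tau$ by (3.2). In both cases $\tau$ is not chattering.

(ii) By Theorem 4.2(i) there is no atom at $\tau$, and contact times accumulate at $\tau$. The coefficients $A$ and $b$ are continuous and positive at $\tau$.

*Step 1: Upper bound.* Let $t<\tau$ be a zero of some $w_i$. Put $\Delta:=\tau-t$ and $x(s):=(s-t)/\Delta$. From (3.2) and $w_i(t)=\dot w_i(t)=0$ we get, as $\Delta\to0$,

$$
\int_{(t,\tau)}x^3\,d(A\nu)_i=\gamma_i(\tau)\Delta\big(\tfrac14+o(1)\big),\qquad \int_{(t,\tau)}x^2\,d(A\nu)_i=\gamma_i(\tau)\Delta\big(\tfrac13+o(1)\big).
$$

Since $A>0$, the first relation gives $|\nu|([\tau-\Delta/2,\tau])\le C\Delta$. Together they show that $x^2(4/5-x)$ has positive integral. So there is another contact time in $(t,\tau-\Delta/5)$.

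For small $h$, apply this to the last contact time $t\le\tau-2h$. Then $2h\le\Delta<10h$, and hence $|\nu|([\tau-h,\tau])\le Ch$. By (3.2), $|w(\tau-h)|\le Ch^4$.

*Step 2: Limits of rescalings.* Let $w^h$ be the rescaling of $w$ by $h$ at $\tau$. For small $h$ we have $\sup_{[-1,0]}|w^h|\ge\theta/16$, since otherwise Lemma 3.3 would make $w^h$ vanish on $[-1/2,0]$. By Step 1 and Lemma 3.2, every sequence $h\to0$ has a subsequence along which $w^h$ converges to a solution $W$ on $\mathbb R$ with coefficients $A(\tau),b(\tau)$. The lower bound holds at all small scales, so $0$ is an entry point of $W$. Proposition 5.2 applies. Multiplying the components of $W$ by positive constants shows that its ratio $\kappa$ depends only on $c_{12}$ and $\beta_1/\beta_2$.

*Step 3: Contact sets.* Consider an arc on which $W_i=0$, and a slightly larger compact interval $I$ on which the other component $W_j$ is positive. Far enough along the subsequence, $w_j^h>0$ on $I$. By (3.1), $w_i^h$ then has no gap in $I$, so its zero set in $I$ is an interval. The limit multiplier has density $\gamma_i/A_{ii}>0$ on the arc, and $W_i>0$ on the rest of $I$. So this interval is nonempty, and its endpoints converge to those of the arc. Away from the arcs of $W$, both components of $w^h$ are positive.

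Thus, on compact subintervals of $(-\infty,0)$, the contact sets of $w^h$ are alternating arcs that converge to those of $W$. This holds along a subsequence of every sequence $h\to0$, so $w$ has the stated structure on a left neighborhood of $\tau$. Taking $h=\tau-t_n^{\rm en}$ gives both limits. □

## 7 Proof of Theorem 4.4

Multiply the cost and the constraints by positive constants so that $A_{ii}(t_*)=1$ and $\beta=1$. Call a solution of (2.3) on a right half-line *weakly coupled* if it vanishes for large $t$ and, for some $\varepsilon\in(0,\varepsilon_0]$,

$$
|A_{ii}-1|\le\varepsilon_0,\qquad |A_{ij}/\varepsilon-1|\le\varepsilon_0\ \ (i\ne j),\qquad |b_i-1|\le\varepsilon_0
$$

at all times. This class is invariant under rescaling. For small $\rho$ it contains the rescaled extremals of Proposition 4.1, continued after time $N$ by $w=0$ with constant coefficients.

Let $\tau$ be the first time after which $w\equiv0$. For $t\le\tau$ and $l=1,2,3$ define

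$$
e_l:=\min\{s\ge t:w_l(s)=0\},\qquad a_l:=\nu_l((t,e_l]),\qquad m_l:=\nu_l((t,\tau]).
$$

Thus $a_l$ is the atom at $e_l$ if $w_l(t)>0$, and is zero otherwise. Put $a:=\sum_la_l$. The round that starts at $t$ ends at $t^+:=\max_le_l$. In this section $C$ denotes absolute constants, and $\varepsilon_0$ is decreased finitely many times.

**Lemma 7.1.** *For a weakly coupled solution, the following estimates hold on $(e_l,\infty)$:*

$$
|w_l'''|\le C\varepsilon a,\qquad |J|\le C\varepsilon a\ \text{ for gaps $J$ of }w_l,\qquad \nu_l(I)\le C(\varepsilon a+|I|)\ \text{ for intervals }I .
$$

*Moreover $t^+\le\tau\le t^++C\varepsilon a$, and the ends of the successive rounds converge to $\tau$.*

*Proof.* Write $w_l^{(4)}=A_{ll}\nu_l+F_l-\gamma_l\,dt$, where $0\le F_l\le2\varepsilon\sum_{j\ne l}\nu_j$ and $1/2\le\gamma_l\le2$. On a gap $J$ of $w_l$, (3.1) gives $|J|\le3F_l(J)$. By Rolle's theorem $\ddot w_l$ has two zeros in $J$. So $|w_l'''|$ is bounded on $J$ by the variation of $w_l'''$, which is at most $7F_l(J)$. On the zero set of $w_l$, we have $w_l'''=0$ almost everywhere.

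Let $Y:=\max_l\operatorname{ess\,sup}_{(e_l,\infty)}|w_l'''|$, which is finite. The equation gives $\nu_l(I)\le4(Y+|I|)$ for $I\subset(e_l,\infty)$. Hence, for a gap $J\subset(e_l,\infty)$ of $w_l$,

$$
F_l(J)\le2\varepsilon(a+8Y+8|J|).
$$

Absorbing $|J|$, we get $F_l(J)\le4\varepsilon(a+8Y)$, and so $Y\le28\varepsilon(a+8Y)$. For small $\varepsilon_0$ this yields $Y\le56\varepsilon a$, and the three estimates follow.

They show that the round starting at $t^+$ has length at most $C\varepsilon a$, and that its value of $a$ is at most $C\varepsilon a\le a/2$. So the ends of the rounds converge to a time $t_\infty\le\min(\tau,t^++C\varepsilon a)$, at which $w=0$. At $t_\infty$ we have $a=0$, and the estimates give $w\equiv0$ afterwards. Thus $t_\infty=\tau$. □

**Lemma 7.2.** *Consider a sequence of weakly coupled solutions with $\varepsilon_0\to0$, and times $t\to\bar t$ at which the positive components form a fixed nonempty set $P$. For $l\in P$, assume that $w_l$ converges locally uniformly, and $\nu_l$ locally weakly-\*, on a neighborhood of $[\bar t,\infty)$. Assume that the limit of $w_l$ is positive on $[\bar t,\bar e_l)$, where $\bar e_l>\bar t$, and that the limit of $\nu_l$ is $\alpha_l\delta_{\bar e_l}+\mathbf 1_{(\bar e_l,\infty)}dt$, where $\alpha_l>0$. Then, for $l\in P$,*

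$$
e_l\to\bar e_l,\qquad a_l\to\alpha_l,\qquad m_l\to\alpha_l+\max_{j\in P}\bar e_j-\bar e_l .
$$

*Proof.* Positivity gives $\liminf e_l\ge\bar e_l$. Since $\nu_l$ has mass near $\bar e_l$, we also have $\limsup e_l\le\bar e_l$. In particular $a$ is bounded. Lemma 7.1 gives $\nu_l((e_l,e_l+s))\le C(\varepsilon a+s)$ for all $s>0$, so $a_l\to\alpha_l$. It also gives $\tau\to\max_j\bar e_j$. For a large fixed $s$ we have $m_l=\nu_l((t,s])-\int_\tau^sb_l$, and the last limit follows. □

Let $\{i,j,k\}=\{1,2,3\}$. We call a time $t$ *balanced* for $\{i,j\}$ if $w_k(t)=0$, the numbers $w_i(t),w_j(t),a_i,a_j$ are positive, and

$$
4/5\le m_i/m_j\le5/4,\qquad \min(e_i,e_j)-t\ge\max(m_i,m_j).
$$

Quantities attached to the time $t^+$ carry a prime.

**Lemma 7.3.** *If $\varepsilon_0$ is small enough, the following holds for weakly coupled solutions. Let $t$ be balanced for $\{i,j\}$, and set $h:=\varepsilon m_j$ and $q:=m_i/m_j$. Suppose that $e_j-e_i=h\,d(q,L)$ with $(q,L)\in\mathcal R$. Then $t^+=e_j$ is balanced for $\{i,k\}$, and*

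$$
m_i',\,m_k'\le h,\qquad \Big|\frac{e_k'-e_i'}h-\Big(L-\frac34\Big)\Big|\le\frac\eta2 .
$$

*Proof.* Otherwise take counterexamples with $\varepsilon_0\to0$. Rescale so that $e_i=0$ and $h=1$. We may assume that $(q,L)$ converges, and we use the same letters for the limit. Now $m_j=1/\varepsilon$, so $t\to-\infty$ and $\varepsilon a\le9/4$. Also $e_j\to d:=d(q,L)$. By Lemma 7.1, $\tau$ is bounded, and so are $m_i-a_i$ and $m_j-a_j$. Therefore

$$
\varepsilon a_i\to q,\qquad \varepsilon a_j\to1 .
$$

By the same lemma, $w_l$ is bounded in $W^{3,\infty}(e_l,\infty)$. Apart from the two atoms $a_i,a_j$, the measure $\nu$ is locally bounded on $(t,\infty)$. Since the off-diagonal entries of $A$ equal $\varepsilon(1+o(1))$, only these two atoms contribute to the coupling terms in the limit.

Pass to a subsequence. The limit of $w_k$ solves (5.4) on $\mathbb R$ and vanishes for large times. On $(-\infty,0)$ it has no gap by (3.1), and it cannot be positive on a half-line. So it has compact support, and by Lemma 5.1 it is the solution of Lemma 5.3.

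The limit of $w_i$ solves $z^{(4)}=\nu+\delta_d-dt$ on $(0,\infty)$, with complementarity and $z(0)=\dot z(0)=0$. Since $d>3/4$, Lemma 5.1 identifies it with (5.3).

Both limits are positive at $d$. Lemma 7.2, applied at the times $t^+$, gives

$$
e_i'\to d+\tfrac34,\qquad a_i'\to\tfrac14,\qquad m_i'\to\tfrac14+(L-\tfrac34)_+\in[0.25,0.26],
$$

$$
e_k'\to d+L,\qquad a_k'\to\alpha,\qquad m_k'\to\alpha+(\tfrac34-L)_+\in(0.24,0.29).
$$

All required inequalities hold strictly in the limit, a contradiction. □

*Proof of Theorem 4.4.* Let $K$ be the segment of points

$$
\omega^0=\tfrac1{72}\big(1,\ \mu^4,\ 4^{-4}\big),\qquad \omega^1=0,\qquad \mu\in\Theta_0:=[0.99,1.01].
$$

We work with the rescaled family of Proposition 4.1. Its constant $C_0$ is now absolute. Let $\bar d:=\max_{\mathcal R}d$.

Call a compact interval $\Theta\subset\Theta_0$, equipped with a continuous function $t(\mu)$, *good* for $\{i,j\}$ if:

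- $t(\mu)$ is balanced for $\{i,j\}$ for every $\mu\in\Theta$;
- $e_j-e_i\ge\bar d\varepsilon m_j$ at one endpoint of $\Theta$, and $e_i-e_j\ge\bar d\varepsilon m_i$ at the other.

*Step 1: Continuity.* On a good interval, $e_i,e_j,m_i,m_j$ are continuous in $\mu$. Indeed, $e_i$ is lower semicontinuous because $w_i>0$ on $[t,e_i)$. It is upper semicontinuous because $\nu_i$ has an atom at $e_i$ and is weakly-\* continuous in $\mu$. Next, $\nu_i$ has no atom at $t$. It has none at $\tau$ either, by Lemma 3.1(ii) and $w_k(t)=0$. Since $t$ and $\tau$ are continuous, so is $m_i$. The same arguments apply to $j$.

*Step 2: The first good interval.* Take any sequence of such extremals with $\varepsilon_0\to0$ and $\mu$ convergent. By the bound $C_0$ and Lemma 3.2, a subsequence converges in $C^1_{\rm loc}[0,\infty)$ to a solution with $A$ the identity and $b=(1,1,1)$. Each limit component has a first zero $\bar e_l$. It vanishes afterwards, since it has no gap and cannot be positive on a half-line. It therefore equals

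$$
\alpha_l(\bar e_l-t)_+^3/6-(\bar e_l-t)_+^4/24 .
$$

The initial conditions give $\bar e=(1,\mu,1/4)$ and $\alpha_l=\bar e_l/3$.

Apply Lemma 7.2 at time $1/8$. All three atoms have positive limits, the limits of $m_1,m_2$ lie in $[0.33,0.35]$, and $e_2-e_1\to\mu-1$. Hence, for small $\varepsilon_0$, the first zero of $w_3$ is balanced for $\{1,2\}$. It is continuous in $\mu$ by the argument of Step 1. With this function $t(\mu)$, the interval $\Theta_0$ is good for $\{1,2\}$. The round starting at $t(\mu)$ has the same end and the same last constraint as the first round of the trajectory.

*Step 3: Choosing the next symbol.* Let $\Theta$ be good for a pair. Choose either member of the pair, call it $j$, and call the other one $i$. On $\Theta$, the continuous function $q=m_i/m_j$ stays in $[4/5,5/4]$. The continuous function $(e_j-e_i)/(\varepsilon m_j)$ is negative at one endpoint and at least $\bar d$ at the other.

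The curve formed by these two functions must cross the strip between the graphs of $d(\cdot,3/4-\eta)$ and $d(\cdot,3/4+\eta)$. So there is a compact subinterval $\Theta'$ on which

$$
e_j-e_i=\varepsilon m_j\,d(q,L),\qquad (q,L)\in\mathcal R,
$$

with $L=3/4-\eta$ at one endpoint and $L=3/4+\eta$ at the other.

On $\Theta'$, the last constraint of the round is $j$. By Lemma 7.3, the continuous function $t^+=e_j$ is balanced for $\{i,k\}$. At the two endpoints, $e_k'-e_i'$ has opposite signs and

$$
|e_k'-e_i'|\ge\eta h/2\ge\bar d\varepsilon\max(m_i',m_k'),
$$

provided $\varepsilon_0\le\eta/(2\bar d)$. Thus $\Theta'$, equipped with $t^+$, is good for the pair complementary to $j$.

*Step 4: Conclusion.* Let $(\sigma_n)$ be a sequence as in the theorem. Steps 2 and 3 give nested compact intervals $\Theta_0\supset\Theta_1\supset\cdots$ such that, on $\Theta_n$, the itinerary begins with $\sigma_1,\dots,\sigma_n$. Any point of their intersection has the prescribed itinerary. By Lemma 7.1, its times $t_n$ converge to $\tau$. □

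## 8 Conclusion and Remarks

For several second-order state constraints, regularity and strict complementarity do not make the number of junction points finite, even generically. By Corollary 4.5, the finiteness hypothesis of the shooting approach fails on an open set of initial states of a strictly convex linear-quadratic problem. A stability theory that makes no assumption on the contact set, as in [6], is therefore needed already at order two.

With three constraints, a continuation method that moves the initial state along the segment of Theorem 4.4 meets uncountably many different structures. At least $2^n$ of them can be distinguished within the first $n$ rounds. So a method that follows the exact structure through finitely many changes, as in [7], cannot cover corners in general.

System (2.3) is invariant under time reversal. Hence Theorem 4.2(i)–(ii) and Theorem 4.3 also hold at exit points, with left and right exchanged.

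Some limits of the results should be noted. For nonconvex problems we construct extremals, and their optimality requires a separate second-order condition. Right angles are not treated, nor are corners with both acute and obtuse angles. Theorem 4.4 is proved only under (4.1), with a constant $\varepsilon_0$ obtained by compactness, and it makes no claim about the itinerary of a typical initial state. It would be of interest to know whether chaotic itineraries exist at every symmetric obtuse corner of three constraints.
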